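# Subtangent Relaxations and the Cluster Effect: A Worst-Case Threshold of log log n Linearization Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Global optimization methods often replace convex relaxations by a few of their subtangents. This preserves second-order convergence, but may multiply the convergence prefactor by a factor $\Lambda$ proportional to the number $n$ of variables. This article determines how many linearization points undo that loss. For twice continuously differentiable nonlinear programs on small boxes, with relaxations built on a threefold enlargement of each box, $K$ sequentially placed points reduce the factor in the fathoming test to $O(\Lambda^{1/2^K})$. This holds whichever subgradients are returned, and needs no constraint qualification. A matching example is given. For problems with a unique minimizer and with fixed prefactor, curvature and quadratic growth constants, the fewest boxes needed per digit of accuracy is $\exp(n^{1/2^K+o(1)})$ for fixed $K$, in the worst case over problems, relaxations and subgradient selections. To make this number polynomial, $(1+o(1))\log_2\log_2 n$ points per linear program are necessary and sufficient. The upper bound branches around a known minimizer, while the lower bound covers every subdivision into boxes and every placement of points. In contrast, on well-conditioned convex problems with a typically located minimizer, even $2^n$ sampled points leave exponentially many boxes.

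**Keywords:** deterministic global optimization; subgradients; outer approximation; cluster effect; branch-and-bound complexity

## 1. Introduction

Nonconvex process models are solved to global optimality by branch-and-bound methods, which discard subdomains using convex relaxations such as those of McCormick [1] or $\alpha$BB [2]. Near a global minimizer, many small boxes may resist being discarded. This is the cluster effect [3]. Relaxations with second-order pointwise convergence [4], whose error on a box of width $w$ is at most $\tau w^2$, keep the cluster at a nondegenerate minimizer from growing as the tolerance is tightened. The size of that cluster is then governed by the *prefactor* $\tau$ [5,6], and may range from a single box to exponentially many.

To avoid solving a nonlinear program (NLP) at each node, solvers often replace the relaxations by subtangents and solve a linear program (LP). Building on Khan [7], Cao, Song and Khan [8] showed that this preserves second-order convergence if one linearization point is central. They suggested using the midpoint together with a Latin hypercube sample. In one of their experiments, the iteration count fell from 15,309 with one point to 484 with eight, but only to 332 with 64. Other placement strategies have since been compared numerically [9].

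Convergence order cannot say how many points to use, or where, because linearization changes the prefactor. For example, $\|z\|^2$ is its own convex relaxation, yet its midpoint subtangent on a cube in $\mathbb R^n$ has error $nw^2/4$. If $L$ bounds the curvature of the problem, the prefactor may grow by a factor of order $\Lambda=\max\{1,nL/\tau\}$. A small cluster may then become a very large one.

This article establishes three results about this loss. First, a placement rule is given in which each new point takes the square root of the loss factor. On small boxes, the resulting LP fathoms as well as relaxations with prefactor $360\,\tau\Lambda^{1/2^K}$ are guaranteed to. The rule uses Hessians of the original functions and relaxations on an enlarged box, but the relaxations may be nonsmooth. Second, this rate is shown to be optimal in the worst case over relaxations and subgradient selections, both for a single LP and, up to a logarithmic factor in the exponent, for the whole cluster. Third, sampled points are shown to force exponentially many boxes on well-conditioned convex problems, for most positions of the minimizer, even if the relaxations are exact. To our knowledge, no matching bounds relating dimension, linearization points and tree size were previously available. The constants are not optimized, and the lower bounds are meaningful only for large $n$.

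Section 2 fixes the setting, and Section 3 contains the results and proofs. Section 4 relates them to earlier methods, and Section 5 compares the placement strategies on one example.

## 2. Background

A *box* is a product of compact intervals, and $\operatorname{wid}W$ is the longest side of a box $W$. The norm $\|\cdot\|$ is Euclidean. Let $W^+$ be the box with the same midpoint as $W$ and sides three times as long; this is $s_3(W)$ in the notation of [8]. Then $\zeta-\theta(z-\zeta)\in W^+$ whenever $z,\zeta\in W$ and $\theta\in[0,1]$. A point $\zeta\in W$ is *stationary* for a smooth function $G$ on $W$ if $\langle\nabla G(\zeta),z-\zeta\rangle\ge0$ for all $z\in W$.

Two standard estimates will be used. In $\mathbb R^d$, a Euclidean ball of radius $r\sqrt d$ has volume at most $(5r)^d$, and an $\ell_1$ ball of radius $rd$ has volume at most $(6r)^d$.

### 2.1. Nonlinear Programs and Their Relaxations

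Consider a feasible NLP on a box $X\subset\mathbb R^n$:

$$f^*:=\min_{z\in X}\ f(z)\quad\text{s.t.}\quad g_i(z)\le0,\quad i=1,\dots,m. \tag{1}$$

Equality constraints may be written as pairs of inequalities. Set $g_0:=f$.

**Assumption 1.** The box $X$ lies in the interior of a box $Q$. The functions $g_0,\dots,g_m$ are twice continuously differentiable near $Q$, and the eigenvalues of their Hessians on $X$ are at most $L\ge0$. There is $\tau>0$ such that, for each $i$ and each box $V\subset Q$, a Lipschitz convex function $g^C_{i,V}$ on $V$ is given with

$$g_i-\tau(\operatorname{wid}V)^2\le g^C_{i,V}\le g_i\quad\text{on }V.$$

A *subgradient selection* supplies one subgradient $\sigma_{i,V}(\zeta)$ of $g^C_{i,V}$ at each $\zeta\in V$.

The selection models the output of an automatic differentiation tool, which the solver does not control. Throughout, we write

$$\Lambda:=\max\{1,nL/\tau\},\qquad \tau_K:=360\,\tau\,\Lambda^{1/2^K}.$$

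### 2.2. Subtangent LPs and Certificates

**Definition 1.** Let $W\subset X$ be a box. Choose at most $K$ pairs $(V_k,\zeta_k)$, where $V_k$ is a box with $W\subset V_k\subset Q$ and $\zeta_k\in V_k$. Define

$$\ell_{i,k}(z):=g^C_{i,V_k}(\zeta_k)+\langle\sigma_{i,V_k}(\zeta_k),z-\zeta_k\rangle.$$

The corresponding *$K$-point LP* on $W$ is

$$\min_{z\in W,\ t\in\mathbb R}\ t\quad\text{s.t.}\quad \ell_{0,k}(z)\le t,\quad \ell_{i,k}(z)\le0\quad\text{for all }k\text{ and all }i\ge1. \tag{2}$$

Its value is $+\infty$ if it is infeasible.

The LP of [8] has $V_k=W$. Larger boxes $V_k$ also allow for cuts inherited from ancestors. As is necessary for nonconvex problems, a cut is trusted only on the box for which it was generated.

**Definition 2.** A *$(K,\epsilon)$-certificate* is a finite cover of $X$ by boxes, each having a $K$-point LP of value at least $f^*-\epsilon$. Let $N_K(\epsilon)$ be the smallest number of boxes in such a cover.

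The leaves of any completed branch-and-bound tree based on (2) form a certificate, whatever branching variables and points were used. For bound-constrained problems, slabs removed by range reduction with the same LPs may be counted as further boxes of the cover.

### 2.3. Quadratic Growth

Node counts will be bounded from above under the following condition.

**Assumption 2.** Problem (1) has a unique global minimizer $z^*$. There is $\gamma>0$ such that, for all $z\in X$ near $z^*$,

$$\psi(z):=\max\{f(z)-f^*,\,g_1(z),\dots,g_m(z)\}\ \ge\ \gamma\|z-z^*\|^2.$$

No constraint qualification is involved. For instance, the problem $\min\{z\in[-1,0]:z^2\le0\}$ from [8] (Example 1) satisfies Assumption 2.

## 3. New Convergence and Complexity Results

### 3.1. Linearization Points for Functions

Suppose that a convex function $\phi$ is close to a known quadratic $q$. The minimizer of $q$ is a natural linearization point, but the subgradient there may have a small error, which is amplified across the box. The rule below cancels this error using a more distant cut with a small weight. That cut has its own error, now scaled down by the weight, and the process is repeated.

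**Definition 3.** Let $W$ be a box, $\phi$ a Lipschitz convex function on $W^+$, and $q$ a quadratic polynomial, which need not be convex. Choose $\beta\in(0,1]$, and set

$$\lambda_k:=2^{1-k}\beta^{2^{k-1}-1},\qquad A_0:=0.$$

For $k=1,\dots,K$:

1. Choose any stationary point $\zeta_k$ of $A_{k-1}+\lambda_kq$ on $W$.
2. Obtain any subtangent $\ell_k$ of $\phi$ at $\zeta_k$.
3. Set $A_k:=A_{k-1}+\lambda_k\ell_k$.

**Theorem 1.** *In Definition 3, let $H(h):=\frac12\langle h,\nabla^2q\,h\rangle$. Suppose that $\delta>0$ and $\kappa\ge1$ satisfy*

$$q-\delta\le\phi\le q\ \text{ on }W^+,\qquad H\le\kappa\delta\ \text{ on }W-W.$$

*Then*

$$\min_{z\in W}\max_{k\le K}\ell_k(z)\ \ge\ q(\zeta_1)-\Big(33+3\beta^{2^{K-1}}\sqrt\kappa\Big)\frac\delta\beta. \tag{3}$$

*With $\beta=\kappa^{-1/2^K}$, the subtracted term is $36\,\delta\kappa^{1/2^K}$. With $\beta=1/2$, it is at most $72\delta$ once $2^K\ge\log_2\kappa$.*

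**Proof.** We first show that $q$ is nearly convex. If $h\in\frac32(W-W)$ and $\bar z$ is the midpoint of $W$, then $\bar z\pm h\in W^+$. Convexity of $\phi$ gives

$$2H(h)=q(\bar z+h)+q(\bar z-h)-2q(\bar z)\ge-2\delta.$$

By homogeneity, $H\ge-\delta/2$ on $W-W$ and $H\ge-2\delta$ on $2(W-W)$.

Adding one constant to both $q$ and $\phi$ affects neither the points $\zeta_k$ nor the claim, so assume $q(\zeta_1)=\delta/2$. Stationarity of $\zeta_1$ gives

$$q(z)\ge\delta/2+H(z-\zeta_1)\ge0\qquad(z\in W).$$

For $z,z'\in W$, the parallelogram identity then yields

$$H(z-z')=2H(z-\zeta_1)+2H(z'-\zeta_1)-H(z+z'-2\zeta_1)\le2q(z)+2q(z'). \tag{4}$$

Next, let $t_k$ be the tangent of $q$ at $\zeta_k$, and consider the affine function $e:=\ell_k-t_k$. Fix $z\in W$ and $\theta\in(0,1]$, and put $h:=z-\zeta_k$. We have $e(\zeta_k)\ge-\delta$. Since $\ell_k\le q$ on $W^+$, we also have $e(\zeta_k-\theta h)\le\theta^2H(h)$. The identity $\theta e(z)=(1+\theta)e(\zeta_k)-e(\zeta_k-\theta h)$ now gives

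$$\ell_k(z)\ge t_k(z)-\theta H(z-\zeta_k)-2\delta/\theta. \tag{5}$$

Set $E_k:=32(1-2^{1-k})\delta/\beta$. We prove by induction that

$$A_{k-1}+\tfrac12\lambda_kq\ge-E_k\quad\text{on }W,\qquad k=1,\dots,K. \tag{6}$$

For $k=1$, this says $q\ge0$. Suppose it holds for $k$. By stationarity, the affine function $A_{k-1}+\lambda_kt_k$ is minimized over $W$ at $\zeta_k$. By (6), its value there is at least $-E_k+\frac12\lambda_kq(\zeta_k)$. Hence (5) implies

$$A_k(z)\ge-E_k+\tfrac12\lambda_kq(\zeta_k)-\lambda_k\theta H(z-\zeta_k)-2\lambda_k\delta/\theta. \tag{7}$$

If $k<K$, take $\theta=\lambda_{k+1}/(4\lambda_k)$ and apply (4). The resulting coefficient of $q(\zeta_k)$ is $(\lambda_k-\lambda_{k+1})/2\ge0$. Since $\lambda_k^2/\lambda_{k+1}=2^{2-k}/\beta$, we obtain

$$A_k(z)+\tfrac12\lambda_{k+1}q(z)\ge-E_k-8\delta\lambda_k^2/\lambda_{k+1}=-E_{k+1}.$$

This proves (6).

Finally, use (7) with $k=K$ and $\theta=\kappa^{-1/2}$. This gives

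$$A_K\ge-32\delta/\beta-3\lambda_K\delta\sqrt\kappa\quad\text{on }W.$$

The right side is negative and $\sum_k\lambda_k\ge1$, so it also bounds $\max_k\ell_k$ from below. Since $\lambda_K\le\beta^{2^{K-1}-1}$ and $q(\zeta_1)\le\delta/\beta$, inequality (3) follows. $\square$

The quadratic only guides the placement. The LP bound remains valid if $q$ is a poor model or the subproblems are solved inaccurately, so no verified Taylor remainder is needed. The choice $\beta=1/2$ requires no knowledge of $\delta$ or $\kappa$.

### 3.2. Linearization Points for Constrained Optimization Problems

The same $K$ points can serve the objective and all constraints together.

**Theorem 2.** *Under Assumption 1, there is $\bar w>0$ with the following property. Let $K\ge1$, $U\in\mathbb R$ and $0<w\le\bar w$, and let $W\subset X$ be a box with $\operatorname{wid}W\le w$. The construction below yields points $\zeta_1,\dots,\zeta_K\in W$ for which at least one of the following holds.*

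*(a) The LP (2), with these points and with each $V_k=W^+$, has value greater than $U$.*

*(b) $f(\zeta_1)\le U+\tau_Kw^2$ and $g_i(\zeta_1)\le\tau_Kw^2$ for $i=1,\dots,m$.*

*If all $g_i$ are quadratic and $X^+\subset Q$, no upper limit on $w$ is needed.*

**Proof.** Subtract $U$ from $f$ and its relaxations, so that $U=0$. Choose $\bar w$ so that $W^+\subset Q$, and so that each $g_i$ is within $\tau w^2/2$ on $W^+$ of its second-order Taylor polynomial at the midpoint. This is possible by uniform continuity of the Hessians. In the stated quadratic case, both requirements hold for every $w$.

Let $q_i$ be that Taylor polynomial plus $\tau w^2/2$. With $\delta:=10\tau w^2$, we have

$$q_i-\delta\le g^C_{i,W^+}\le g_i\le q_i\quad\text{on }W^+.$$

Let $\zeta_1$ be a local minimizer of $\max_{0\le i\le m}q_i$ on $W$. The first-order condition for a maximum of smooth functions provides weights $\mu_i\ge0$, summing to one, such that $\zeta_1$ is stationary for $q:=\sum_i\mu_iq_i$ and $q(\zeta_1)=\max_iq_i(\zeta_1)$.

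Apply Definition 3 to this $q$ and to $\phi:=\sum_i\mu_ig^C_{i,W^+}$, using the subtangents $\ell_k:=\sum_i\mu_i\ell_{i,k}$. On $W-W$ we have $H\le nLw^2/2\le\Lambda\delta$. Theorem 1, with $\kappa=\Lambda$ and $\beta=\Lambda^{-1/2^K}$, gives

$$\max_k\ell_k(z)\ge\max_{0\le i\le m}g_i(\zeta_1)-\tau_Kw^2\qquad(z\in W).$$

If (a) fails, some $z\in W$ has $\ell_{i,k}(z)\le0$ for all $i$ and $k$. The left side is then nonpositive at $z$, which proves (b). $\square$

The nonlinear relaxations on $W$ guarantee the same alternative, for some point of $W$, with $\tau$ in place of $\tau_K$. Once $2^K\ge\log_2\Lambda$, the two guarantees differ only by an absolute constant.

To count nodes, we follow the convention of [5] that the minimizer has been found and is centered in a box. Enclose $X$ in a cube with center $z^*$ and side $w_0$. In *centered trisection*, this cube is the root cell, and cells are split into three equal parts along coordinates $1,\dots,n$ in cyclic order. Each node's box is the intersection of its cell with $X$, and empty boxes are dropped.

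A node at depth $jn+r$, where $0\le r<n$, has *nominal width* $w=3^{-j}w_0$. It is discarded if $w\le\bar w$ and alternative (a) holds with $U=f^*-\epsilon$. Otherwise it is branched.

**Theorem 3.** *Under Assumptions 1 and 2, for each $K\ge1$ there is $N_0$, independent of $\epsilon\in(0,1)$, such that centered trisection generates at most*

$$N_0+3n\,(2n+1)^{\lfloor36\tau_K/\gamma\rfloor}\log_3(1/\epsilon) \tag{8}$$

*nodes. In particular, (8) bounds $N_K(\epsilon)$.*

**Proof.** A branched node with $w\le\bar w$ contains a point $\zeta_1$ satisfying (b), so $\psi(\zeta_1)\le\tau_Kw^2$. The function $\psi$ is continuous and is positive on $X\setminus\{z^*\}$. Beyond a depth independent of $\epsilon$, the point $\zeta_1$ therefore lies in the neighborhood of Assumption 2, and

$$\|\zeta_1-z^*\|^2\le\tau_Kw^2/\gamma. \tag{9}$$

The shallower nodes are counted in $N_0$.

The cells at a given depth are indexed by $p\in\mathbb Z^n$. Their $l$th sides are $z_l^*+w_l(p_l+[-\frac12,\frac12])$, where $w_l\in\{w,w/3\}$. Each point $z$ of such a cell satisfies $|z_l-z_l^*|\ge w|p_l|/6$. Thus (9) gives

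$$\sum_l|p_l|\le\sum_lp_l^2\le36\tau_K/\gamma.$$

Such a vector is a sum of $\lfloor36\tau_K/\gamma\rfloor$ vectors, each zero or a signed coordinate vector. So at most $(2n+1)^{\lfloor36\tau_K/\gamma\rfloor}$ nodes are branched at this depth.

If $k_f$ is a Lipschitz constant of $f$ on $X$, then (b) and (9) imply

$$\epsilon\le k_f\sqrt{\tau_K/\gamma}\,w+\tau_Kw^2.$$

Branching therefore stops by depth $n\log_3(1/\epsilon)$ plus a constant independent of $\epsilon$. Each branching creates at most three nodes. $\square$

The constant $N_0$ accounts for the search away from the minimizer, and may itself be exponential in $n$.

### 3.3. A Lower Bound for Every Placement

The rate $\Lambda^{1/2^K}$ cannot be improved, even with complete knowledge of the problem. The example is a sum of squares in which each square is underestimated by equally spaced tangents.

**Definition 4.** Let $X=[0,1]^n$, $Q=[-1,2]^n$, $m=0$, and $f(z)=\|z-c\|^2$ with $c\in X$. For a box $V$ of positive width, let $h_V$ be the largest integer power of two not exceeding $2\sqrt{\tau/n}\operatorname{wid}V$. Set

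$$f^C_V(z):=\max_{p\in h_V\mathbb Z^n}\big\{2\langle p-c,z-c\rangle-\|p-c\|^2\big\}=f(z)-\operatorname{dist}(z,h_V\mathbb Z^n)^2. \tag{10}$$

The selection returns the gradient of any active affine piece. If $V$ is a single point, set $f^C_V=f$.

The relaxation error is at most $nh_V^2/4\le\tau(\operatorname{wid}V)^2$. Assumptions 1 and 2 therefore hold, with $L=2$, $\gamma=1$ and $f^*=0$. These relaxations are separable, are evaluated by rounding, and tighten as $V$ shrinks.

**Theorem 4.** *Let $1/n\le\tau\le1$ and $K\ge1$, and suppose that*

$$a:=\Big\lfloor2^{-18}\,\tau\,(n/\tau)^{1/2^K}\Big\rfloor\ge1.$$

*For almost every $c\in X$, the instance in Definition 4 has both of the following properties.*

*(a) There are arbitrarily small cubes $W$ centered at $c$ on which every $K$-point LP has value below $f^*-\frac a4(\operatorname{wid}W)^2$.*

*(b)* $\displaystyle\liminf_{\epsilon\to0^+}\frac{N_K(\epsilon)}{\log_2(1/\epsilon)}\ge\frac{(4/3)^a}{4\log_2n}.$

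A good LP bound would express $c$, very accurately, as an average of $K$ nearby grid points. We first show that most points admit no such expression. Under the hypotheses of Theorem 4, put

$$b:=\lceil n/2\rceil,\quad R:=(n/\tau)^{1/2^K},\quad D:=2^{-12}R,\quad T_k:=\tfrac1{16}R^{2^{k-2}}\ \ (k\ge2).$$

Then

$$T_2=256D,\qquad T_{k+1}=16T_k^2,\qquad T_{K+1}=\tfrac1{16}\sqrt{n/\tau}\le n,\qquad a/\tau\le D/64.$$

The condition $a\ge1$ implies $2^{18}\le R\le n$, $D\ge1$ and $K\le\log_2\log_2n$. Also, $a\le n$.

Call $u\in\mathbb R^n$ *good* if it has the following two properties.

1. $\operatorname{dist}(u,\mathbb Z^n)\ge\sqrt n/20$.
2. There is no choice of a set $B$ of $b$ coordinates, points $p_1,\dots,p_K\in\mathbb Z^B$, and convex weights $\alpha_k$ for which the restriction $u_B$ satisfies

$$\sum_k\alpha_k\|p_k-u_B\|^2\le Db,\qquad\Big\|\sum_k\alpha_kp_k-u_B\Big\|_1\le\frac{Db}{T_{K+1}}. \tag{11}$$

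The good points form a $\mathbb Z^n$-periodic Borel set.

**Lemma 1.** *The good points occupy at least half of the volume of $[0,1]^n$.*

**Proof.** Property 1 fails on a set of volume at most $4^{-n}\le1/4$.

Suppose (11) holds. Order the points so that $r_k:=\|p_k-u_B\|/\sqrt b$ is nondecreasing. Let $j\in\{1,\dots,K\}$ be the largest index such that $r_k\le T_k$ for all $2\le k\le j$. Then $r_k>T_{j+1}$ for each $k>j$, and the first inequality in (11) gives

$$\sum_{k>j}\alpha_kr_k\le\frac D{T_{j+1}},\qquad\sum_{k>j}\alpha_k\le\frac D{T_{j+1}^2}\le\frac12.$$

Discard the points with $k>j$, and rescale the remaining weights to convex weights $\alpha_k'$. Since $\|p_k-u_B\|_1\le br_k$, the second inequality in (11) yields

$$\Big\|p_1+\sum_{k=2}^j\alpha_k'd_k-u_B\Big\|_1\le\frac{4Db}{T_{j+1}},\qquad d_k:=p_k-p_1.$$

Here $\|d_k\|\le2T_k\sqrt b$. Round each $\alpha'_k$ with $k\ge2$ down to a multiple of $n^{-2}$. This changes the left side by at most

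$$2bn^{-2}\sum_{k=2}^jT_k\le bn^{-2}T_{j+1}\le Db/T_{j+1}.$$

The unit cubes centered at the possible values of $d_k$ lie in a ball of radius $(2T_k+\frac12)\sqrt b$. So there are at most $(16T_k)^b$ such values. Moreover, $\prod_{k=2}^j16T_k=T_{j+1}/T_2$.

It follows that, modulo $\mathbb Z^B$, the point $u_B$ lies in one of at most $(n^2+1)^K(T_{j+1}/T_2)^b$ fixed $\ell_1$ balls of radius $5Db/T_{j+1}$. Their total volume is at most

$$(n^2+1)^K(30D/T_2)^b\le(n^2+1)^K8^{-b}.$$

There are $K$ choices of $j$ and at most $4^b$ choices of $B$. Property 2 therefore fails on a set of volume at most $K(n^2+1)^K2^{-b}$. This is below $1/4$, because $K\le\log_2\log_2n$ and $n\ge2^{18}$. $\square$

Let $\eta$ be the largest integer power of two not exceeding $\sqrt{\tau/n}$, so that $\eta^2>\tau/(4n)$. Call a scale $s=2^{-j}$ *good* if $c/(\eta s)$ is good. The grids in (10) are nested, so

$$\operatorname{wid}V\ge s/2\quad\Longrightarrow\quad h_V\mathbb Z^n\subset\eta s\,\mathbb Z^n. \tag{12}$$

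Consider a $K$-point LP of value $v$ on a box $W$ of positive width. Its cuts are affine pieces of (10), associated with grid points $P_1,\dots,P_K$, repeated if necessary. By LP duality, there are convex weights $\alpha_k$ such that

$$2\langle y,z-c\rangle-E\ge v\quad\text{for all }z\in W, \tag{13}$$

where

$$y:=\sum_k\alpha_k(P_k-c),\qquad E:=\sum_k\alpha_k\|P_k-c\|^2.$$

By convexity, $\|y\|\le\sqrt E$.

**Lemma 2.** *Let $s$ be good. Suppose that $v\ge-as^2$ and that $W$ contains a point $z$ with $\|z-c\|^2\le as^2$. Then $E\le6as^2$, and there are fewer than $n/2$ coordinates $i$ for which the $i$th side of $W$ contains $[c_i-s,c_i+s]$.*

**Proof.** Inequality (13) at $z$ gives $E\le2s\sqrt{aE}+as^2$. Hence $E\le(1+\sqrt2)^2as^2\le6as^2$.

Suppose that a set $B$ of $b$ such coordinates exists. For each $i\in B$, replace $z_i$ by $c_i-s\operatorname{sign}y_i$. The new point lies in $W$, so (13) gives

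$$-as^2\le2s\sqrt{aE}-E-2s\|y_B\|_1\le as^2-2s\|y_B\|_1.$$

Thus $\|y_B\|_1\le as$.

Put $u:=c/(\eta s)$ and $p_k:=(P_k)_B/(\eta s)$. These $p_k$ are integral by (12). The two left sides of (11) are at most $6a/\eta^2$ and $a/\eta$, respectively, and

$$\frac{6a}{\eta^2}\le\frac{48ab}\tau\le Db,\qquad\frac a\eta\le\frac{4ab}\tau\sqrt{\frac\tau n}\le\frac{Db}{T_{K+1}}.$$

This contradicts the goodness of $u$. $\square$

**Proof of Theorem 4.** The doubling map on $\mathbb R^n/\mathbb Z^n$ preserves volume and is ergodic. By Birkhoff's theorem [10], almost every orbit visits a given Borel set with limiting frequency equal to its volume. By Lemma 1, for almost every $c$, the indices $j$ of good scales have density at least $1/2$. Fix such a $c$ in the interior of $X$.

For (a), take $W=c+[-s,s]^n$ with $s$ small and good. Lemma 2, with $z=c$, rules out $v\ge-as^2$.

For (b), fix a $(K,\epsilon)$-certificate. Let $S$ be the set of good scales $s\ge\sqrt\epsilon$ with $c+[-s,s]^n\subset X$. Then

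$$|S|\ge(\tfrac14-o(1))\log_2(1/\epsilon).$$

A *test point* of scale $s$ is a point $c+sx$, where $x\in\{-1,0,1\}^n$ has exactly $a$ nonzero entries.

We first bound the fraction of the test points of a scale $s\in S$ that lie in one box $W$ of the certificate. Put $\pi_i:=1$ if the $i$th side of $W$ contains $[c_i-s,c_i+s]$, and $\pi_i:=1/2$ otherwise. If $W$ contains a test point, then the mean of the $\pi_i$ is at most $3/4$. This follows from Lemma 2, since $\epsilon\le as^2$, and is trivial if $W$ is a single point.

Among the test points with support $I$, the fraction lying in $W$ is at most $\prod_{i\in I}\pi_i$. Maclaurin's inequality [11] states that the average of this product over all $a$-element sets $I$ is at most the $a$th power of the mean of the $\pi_i$. So $W$ contains at most a fraction $(3/4)^a$ of the test points. Each scale in $S$ therefore requires at least $(4/3)^a$ boxes.

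It remains to bound the number of scales that one box can serve. Suppose $W$ contains test points of scales $s>s'$ in $S$. Then $\operatorname{wid}W\ge s/2$. By (12) and property 1,

$$E\ge\eta^2s^2n/400\ge\tau s^2/1600.$$

Lemma 2 at scale $s'$ gives $E\le6as'^2$. Hence $(s/s')^2\le9600a/\tau\le R\le n$, and $W$ serves at most $1+\frac12\log_2n\le\log_2n$ scales. The certificate thus has at least $|S|(4/3)^a/\log_2n$ boxes. $\square$

Part (a) shows that $\tau_K$ is optimal up to an absolute constant in this parameter range. Part (b) combines with Theorem 3 as follows.

**Corollary 1.** *Fix $\tau\in(0,1]$. Let $\Gamma(n,K)$ be the supremum of*

$$\limsup_{\epsilon\to0^+}\frac{N_K(\epsilon)}{\log_2(1/\epsilon)}$$

*over all NLPs in $n$ variables, relaxations and subgradient selections that satisfy Assumptions 1 and 2 with this $\tau$, $L=2$ and $\gamma=1$. As $n\to\infty$:*

*(a) For each fixed $K$, $\ \Gamma(n,K)=\exp\big(n^{1/2^K+o(1)}\big)$.*

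*(b) For $K=\lceil\log_2\log_2(2n/\tau)\rceil$, $\ \Gamma(n,K)$ is bounded by a polynomial in $n$.*

*(c) If $\Gamma(n,K(n))$ is bounded by a polynomial in $n$, then*

$$K(n)\ge\log_2\log_2n-\log_2\log_2\log_2n-O(1).$$

**Proof.** Theorem 3 gives $\ln\Gamma\le Cn^{1/2^K}\ln n$ for a constant $C$. Theorem 4 gives $\ln\Gamma\ge a\ln(4/3)-\ln(4\log_2n)$ whenever $a\ge1$. These prove (a).

In (b), $\Lambda^{1/2^K}\le2$, so $\tau_K\le720\tau$ and Theorem 3 applies.

In (c), either $a=0$ or Theorem 4 forces $a=O(\log n)$. In both cases $(n/\tau)^{1/2^K}=O(\log n)$. Taking logarithms twice gives the claim. $\square$

### 3.4. Sampled Linearization Points

A sampling rule produces points $\xi\in[0,1]^n$ and scales them to the current box $V=[\underline v,\overline v]$. Write $\xi_V$ for the scaled point, whose coordinates are $\underline v_i+\xi_i(\overline v_i-\underline v_i)$. Let $\Xi$ contain all unscaled points used during a run. The next theorem allows any number of cuts per LP, including inherited cuts.

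**Theorem 5.** *Let $X=[0,1]^n$. Let $f$ be twice continuously differentiable, with Hessian eigenvalues in $[\nu,L]$ on $X$, where $\nu>0$. Suppose that $\nabla f(c)=0$ for some $c\in X$, and that*

$$\|\xi-c\|\ge\sqrt n/20\quad\text{for all }\xi\in\Xi. \tag{14}$$

*Let $\delta,\epsilon\ge0$ satisfy $\delta+\epsilon\le10^{-4}\nu n$. Call an affine function $\ell$ a sampled cut for $W$ if, for some $\xi\in\Xi$ and some box $V$ with $W\subset V\subset X$,*

$$\ell\le f\ \text{ on }V,\qquad\ell(\xi_V)\ge f(\xi_V)-\delta.$$

*Suppose that $N$ boxes cover $X$, and that on each of them a finite maximum of sampled cuts is everywhere at least $f(c)-\epsilon$. Then $N>\exp(10^{-4}n\nu/L)$.*

**Proof.** Suppose $\ln N\le10^{-4}n\nu/L$. Some box $W$ of the cover has volume at least $1/N$. Its side lengths $w_i$ satisfy

$$\sum_i(1-w_i)^2\le-\sum_i\ln w_i\le\ln N.$$

Let $z$ be the point of $W$ nearest to $c$. Consider any sampled cut $\ell$ for $W$, and put $\zeta:=\xi_V$. Both $|z_i-c_i|$ and $|\zeta_i-\xi_i|$ are at most $1-w_i$. So $\|z-c\|$ and $\|\zeta-\xi\|$ are at most $\sqrt{\ln N}\le\sqrt n/100$. By (14), $\|z-\zeta\|\ge0.03\sqrt n$.

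Strong convexity gives

$$\ell(z)=2\ell\Big(\frac{z+\zeta}2\Big)-\ell(\zeta)\le2f\Big(\frac{z+\zeta}2\Big)-f(\zeta)+\delta\le f(z)-\frac\nu4\|z-\zeta\|^2+\delta.$$

Since $f(z)\le f(c)+\frac L2\ln N$, it follows that

$$\ell(z)\le f(c)+(0.5-2.25)\,10^{-4}\nu n+\delta<f(c)-\epsilon.$$

This holds for every sampled cut for $W$ at the same point $z$, which is a contradiction. $\square$

For any $\Xi$ with at most $2^n$ points, condition (14) holds for all $c$ outside a set of volume $2^n4^{-n}=2^{-n}$. The theorem thus covers midpoints, Latin hypercube samples, and any other design chosen independently of the problem. Subtangents of second-order relaxations on $V$ are sampled cuts with $\delta=\tau$. Exact relaxations have $\delta=0$, and in that case a single cut at $c$ would close the root node.

## 4. Comparison with Established Relaxation Methods

The closest earlier results are those of Khan [7] and Cao, Song and Khan [8]. Their use of central linearization points underlies inequality (5). They bound the error at every point of a box, as does Rote [12] for a growing number of cuts. In $n$ variables, the worst-case uniform error decays only like $K^{-2/n}$ [13]. Theorem 1 converges much faster because it controls only the minimum, which is what fathoming requires.

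Wechsung, Schaber and Barton [5] showed that a small prefactor reduces the cluster to a single box, and Kannan and Barton [6] extended cluster analysis to constrained problems. The counting in Theorem 3 follows that approach. Those works estimate how many boxes suffice, whereas Theorems 4 and 5 bound every possible cover from below. Lower bounds are known in other settings, including branch-and-bound for integer programs [14], outer approximation for convex mixed-integer programs [15], and certified Lipschitz optimization [16]. These do not address the number of cuts per spatial node.

For a differentiable convex relaxation, one linearization at its solution reproduces its bound under a constraint qualification. This is the basis of outer approximation [17], and it is known to fail for nonsmooth functions with arbitrary subgradients [18]. Theorem 4 quantifies that failure, and depends on the selection being outside the solver's control.

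Theorem 4 is a worst-case statement, and is not claimed for McCormick or $\alpha$BB relaxations. Particular schemes may need fewer points. For example, if $\phi-q$ is convex in Theorem 1, the argument for (5) gives $\ell_1\ge t_1-2\delta$, so the first point already suffices. Tests that use verified derivative bounds [19,20] lie outside Definition 2.

Najman, Bongartz and Mitsos [9] studied placement by Kelley's method and by simplex vertices. The subproblems in Definition 3 instead combine an aggregate cut with a quadratic, as in bundle methods [21] and dual averaging [22]. The final weighted cut is an accuracy certificate in the spirit of [23]. Subtangents of a nearly smooth function also resemble the inexact oracles of [24], whose iteration bounds are polynomial in the ratio of curvature to accuracy. The doubly logarithmic count here comes from using the model's own Hessian with rapidly decreasing weights. Doubly exponential schedules appear for a different purpose in batched bandit problems [25].

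## 5. Example

The three regimes can be seen on a single instance. No numerical experiments are reported here.

**Example 1.** Consider Definition 4 with $\tau=2^{-15}$, $n\ge2^{15}$ and $\epsilon\in(0,1)$. Take $K=\lceil\log_2\log_2(2^{16}n)\rceil$, so that $\tau_K\le720\tau<1/36$.

The objective is quadratic and the growth condition is global. The proof of Theorem 3 therefore applies from the root, with $w_0=2$, and at most one node is branched at each depth. Since $f\ge0$, a branched node satisfies $\epsilon\le\tau_Kw^2$, so $w\ge6\sqrt\epsilon$. This leaves at most $\frac n2\log_3(1/\epsilon)$ depths at which branching occurs.

Table 1 compares the resulting count with Theorems 3–5. For a given sampling design, it holds for all $c$ outside a set of volume $2^{-n}$.

**Table 1.** Numbers of boxes for Example 1.

| Linearization points | Number of boxes |
|---|---|
| Up to $2^n$ sampled points, any subdivision | More than $\exp(10^{-4}n)$ |
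| Fixed $K$, best placement and subdivision | $\exp(n^{1/2^K+o(1)})\log(1/\epsilon)$, for large $n$ and sufficiently small $\epsilon$ |
| $\lceil\log_2\log_2(2^{16}n)\rceil$ points from Definition 3, centered trisection | At most $1+\frac{3n}2\log_3(1/\epsilon)$ |

## 6. Conclusions and Future Work

Subtangents preserve the order of a relaxation scheme, but sampled subtangents may still enlarge a branch-and-bound tree exponentially. For twice continuously differentiable problems on small boxes, each sequentially placed point takes the square root of the factor lost in linearization. For nonsmooth relaxations with arbitrary subgradient selections, no placement does better in the worst case. Under quadratic growth with fixed constants, the threshold for clusters of polynomial size is $(1+o(1))\log_2\log_2n$ points.

Several questions remain. The exponents in Theorems 3 and 4 differ by a factor of order $\log n$. The placement rule uses Hessians and an enlarged box, and the best rates without these are not determined here. Finally, an implementation would show when the saved nodes repay the cost of the quadratic subproblems.
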